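# A Short Analysis of Random Projections for Higher-Order Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mahoney, and She estimate the $l_p$ distance in $\mathbb{R}^D$, for even $p$, from normal random projections of coordinatewise powers of the data. We give a short proof of their main result: the estimators are unbiased, their variances have exact formulas, and the number of projections scales as $D^{1-2/p}$.

The proof views the estimators as trace estimators for explicit matrices, and it treats all even $p$ at once. For $p=4$, their longest variance formula shrinks from 41 terms to 4. We also show that the $D^{1-2/p}$ bound, which measures error against the norms of the data, cannot be strengthened to a relative-error bound for all pairs.

## 1 Introduction

Many learning algorithms access their data only through pairwise distances. When the dimension is high, one would like to recover these distances from a short summary of each vector. We consider
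$$d_{(p)}=\sum_{i=1}^D (x_i-y_i)^p,\qquad x,y\in\mathbb{R}^D,\quad p=4,6,8,\dots$$

### 1.1 Earlier Work for $p>2$

For $0<p\le 2$, stable random projections give summaries whose length does not depend on $D$ [8]. For $p>2$, multiplicative approximation needs space polynomial in $D$, with exponent $1-2/p$ [4, 14], and Indyk and Woodruff [9] reached this exponent. Andoni [1] gave a simple constant-factor linear sketch of dimension $O(D^{1-2/p}\log D)$, which is optimal among linear sketches [2].

Li [11] and Li, Mahoney, and She [13] use a nonlinear summary. They expand $d_{(p)}$ by the binomial theorem and estimate each mixed term from $k$ normal projections. There are three unbiased versions: one with independent projection matrices, one with a single matrix, and one designed for nearly identical vectors. Section 3 defines them.

### 1.2 The Main Result

**Theorem** (after [13]). *Let $p\ge4$ be even, and let $N=\max\{\sum_i x_i^p,\ \sum_i y_i^p\}$. The estimators (4), (5), and (8) are unbiased for $d_{(p)}$, and their variances are given by (6) and (9). Each of them satisfies*
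$$\operatorname{Var}(\hat d)\le \frac{2^{2p+3}}{k}\,D^{1-2/p}N^2. \tag{1}$$

The means and variances for $p=4$ are Lemmas 1, 3, and 6 of [13]. The rate in (1) is argued in Section 5.2 of [13] by keeping only selected dominating terms. We prove all parts for every even $p\ge4$, with no terms dropped.

The proof in [13] splits the third estimator into two parts and computes two variances and a covariance. It evaluates 28 fourth-order terms by Isserlis's identity [10] and then collects the results. Li [11] uses the same method for the single-matrix estimator, once for $p=4$ and again for $p=6$. These are the only earlier proofs we know.

### 1.3 Our Approach

We undo the binomial expansion before taking any expectation. The single-matrix estimator then becomes a quadratic form in the random numbers, with coefficients
$$(x_i-y_l)^p-x_i^p-y_l^p .$$
The mean of such a form is the trace of its matrix, and its variance is a sum of squares.

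The estimator for nearly identical vectors is the same bilinear expression applied to the *difference* of the two summaries, so there is no need to split it. For $p=4$, this reflects the identity
$$(a-b)^4=4(a-b)(a^3-b^3)-3(a^2-b^2)^2 .$$

## 2 The Classical Trace Estimator

Let $\mathbf R\in\mathbb{R}^{D\times k}$ have i.i.d. $N(0,1)$ entries $r_{ij}$. For a $D\times D$ matrix $A$, put
$$Q(A)=\frac1k\operatorname{tr}(\mathbf R^TA\mathbf R),\qquad\text{so that}\qquad Q(ab^T)=\frac1k\langle \mathbf R^Ta,\mathbf R^Tb\rangle .$$
This is the estimator of Girard [5] and Hutchinson [7]. Its mean and variance are well known (see [3]), and we include the proof.

**Lemma 1** *We have*
$$\operatorname E Q(A)=\operatorname{tr}A,\qquad k\operatorname{Var}Q(A)=\tfrac12\|A+A^T\|_F^2. \tag{2}$$
*For $A=\sum_s a_sb_s^T$, the second formula reads*
$$k\operatorname{Var}Q(A)=\sum_{s,t}\Big(\langle a_s,a_t\rangle\langle b_s,b_t\rangle+\langle a_s,b_t\rangle\langle a_t,b_s\rangle\Big). \tag{3}$$

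*Proof:* $Q(A)$ is the average of $k$ independent copies of
$$r^TAr=\operatorname{tr}A+\sum_i A_{ii}(r_i^2-1)+\sum_{i<l}(A_{il}+A_{li})\,r_ir_l ,$$
where $r$ is a standard normal vector. The variables $r_i^2-1$ and $r_ir_l$ are centered and pairwise uncorrelated, with variances $2$ and $1$ respectively. This gives (2). For (3), write $\frac12\|A+A^T\|_F^2=\langle A,A\rangle+\langle A,A^T\rangle$ and use $\langle ab^T,fg^T\rangle=\langle a,f\rangle\langle b,g\rangle$. □

## 3 The Estimators and Their Analysis

The indices $s,t$ run over $1,\dots,p-1$, and $x^s$ denotes the coordinatewise power. Write
$$s'=p-s,\qquad c_s=c_{s'}=(-1)^s\binom ps,$$
$$X_m=\sum_i x_i^m,\qquad Y_m=\sum_i y_i^m,\qquad S_{st}=\sum_i x_i^sy_i^t .$$
The projected data are $u_s=\mathbf R^Tx^s$ and $v_s=\mathbf R^Ty^s$.

### 3.1 Using $p-1$ Projection Matrices or Only 1

Let $Q_1,\dots,Q_{p-1}$ be copies of $Q$ built from independent matrices. The first two estimators are
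$$\hat d_{\rm ind}=X_p+Y_p+\sum_s c_s\,Q_s\big(x^s(y^{s'})^T\big), \tag{4}$$
$$\hat d_{1}=X_p+Y_p+\frac1k\sum_s c_s\,u_s^Tv_{s'} . \tag{5}$$
In (4), the two factors of each inner product share a matrix, as in [11]. The superscripts printed in Section 3.1 of [13] must be read this way, since otherwise $u_3^Tv_1$ would have mean zero.

**Lemma 2** *Both estimators are unbiased. With $T_{st}=c_sc_t\,(X_{s+t}Y_{s'+t'}+S_{st'}S_{ts'})$,*
$$k\operatorname{Var}(\hat d_{\rm ind})=\sum_s T_{ss},\qquad k\operatorname{Var}(\hat d_1)=\sum_{s,t}T_{st}. \tag{6}$$

*Proof:* We have $\hat d_1=X_p+Y_p+Q(K^{xy})$, where $K^{xy}=\sum_s c_s\,x^s(y^{s'})^T$. By the binomial theorem,
$$K^{xy}_{il}=(x_i-y_l)^p-x_i^p-y_l^p . \tag{7}$$
The trace is $d_{(p)}-X_p-Y_p$, and (3) with $a_s=c_sx^s$, $b_s=y^{s'}$ gives the variance. Making the summands independent preserves the mean and leaves only their individual variances $T_{ss}/k$. □

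### 3.2 Using Differences for Nearly Identical Vectors

The third estimator is
$$\hat d_I=-\frac1{2k}\sum_s c_s\,(u_s-v_s)^T(u_{s'}-v_{s'}). \tag{8}$$
For $p=4$ it equals
$$\frac1k\Big(4(u_1-v_1)^T(u_3-v_3)-3\|u_2-v_2\|^2\Big),$$
which is the seven-term estimator [13, Eq. (14)] in factored form.

**Lemma 3** *The estimator $\hat d_I$ is unbiased. With $w_s=x^s-y^s$ and $G_{st}=\langle w_s,w_t\rangle$,*
$$k\operatorname{Var}(\hat d_I)=\frac12\sum_{s,t}c_sc_t\,G_{st}G_{s't'} . \tag{9}$$

*Proof:* We have $\hat d_I=Q(M)$, where
$$M=-\tfrac12\sum_s c_s\,w_sw_{s'}^T=\tfrac12\big(K^{xy}+K^{yx}-K^{xx}-K^{yy}\big).$$
The pure powers in (7) cancel, leaving
$$M_{il}=\tfrac12\Big((x_i-y_l)^p+(y_i-x_l)^p-(x_i-x_l)^p-(y_i-y_l)^p\Big). \tag{10}$$
Thus $M$ is symmetric and $M_{ii}=(x_i-y_i)^p$. By (2), the mean is $d_{(p)}$ and $k\operatorname{Var}(\hat d_I)=2\|M\|_F^2$. The first expression for $M$ turns this into (9). □

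The four-term pattern in (10) is familiar from energy statistics [15] and kernel two-sample tests [6].

### 3.3 The Number of Projections

**Lemma 4** *All three estimators satisfy (1).*

*Proof:* For $z\in\{x,y\}$, Hölder's inequality (if $2s<p$) or the monotonicity of $l_q$ norms (if $2s\ge p$) gives
$$\|z^s\|_2=\|z\|_{2s}^s\le D^{\max\{0,\;1/2-s/p\}}N^{s/p}.$$
One of $s,s'$ is at least $p/2$, and the other is at least $1$. Hence, for $f,g\in\{x,y\}$,
$$\|f^s\|_2\,\|g^{s'}\|_2\le D^{1/2-1/p}N. \tag{11}$$
By (3) and Cauchy–Schwarz, $Q\big(f^s(g^{s'})^T\big)$ has standard deviation at most $\sqrt{2/k}\,D^{1/2-1/p}N$. Up to an additive constant, each estimator is a linear combination of such variables, and the absolute values of the coefficients sum to at most $2\sum_s|c_s|\le2^{p+1}$. Standard deviation is subadditive, so (1) follows. □

Lemmas 2–4 prove the theorem. By Chebyshev's inequality,
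$$k\ge \frac{2^{2p+3}D^{1-2/p}}{\epsilon^2\delta}\quad\Longrightarrow\quad \Pr\big(|\hat d-d_{(p)}|>\epsilon N\big)\le\delta. \tag{12}$$
The inequality $Z_{(p)}\le D^{1-2/p}$ of [13, Section 5.2] is the case $x=y$, $s=1$ of (11).

## 4 The Case $p=4$

Here $(c_1,c_2,c_3)=(-4,6,-4)$, and (6) reads
$$k\operatorname{Var}(\hat d_{\rm ind})=16(X_2Y_6+S_{13}^2)+36(X_4Y_4+S_{22}^2)+16(X_6Y_2+S_{31}^2),$$
$$\begin{aligned}k\operatorname{Var}(\hat d_1)=k\operatorname{Var}(\hat d_{\rm ind})&-48(X_3Y_5+S_{12}S_{23})-48(X_5Y_3+S_{21}S_{32})\\&+32(X_4Y_4+S_{11}S_{33}).\end{aligned}$$
These are Lemmas 1 and 3 of [13]. Formula (9) reads
$$k\operatorname{Var}(\hat d_I)=16\,G_{11}G_{33}-48\,G_{12}G_{23}+16\,G_{13}^2+18\,G_{22}^2 . \tag{13}$$
Lemma 6 of [13] states the same polynomial as the 12 terms of $k\operatorname{Var}(\hat d_1)$ plus 29 further terms. Appendix A multiplies out (13) for comparison.

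## 5 Discussions

### 5.1 The Exponent in (1) Is Sharp

Let $D\ge2$ and $\tau=(D-1)^{-1/p}$. Take $x=(1,0,\dots,0)$ and $y=(0,-\tau,\dots,-\tau)$, so that $N=1$ and $d_{(p)}=2$. For both $A=K^{xy}$ and $A=M$, and every $l\ge2$,
$$A_{1l}+A_{l1}=(1+\tau)^p-1-\tau^p\ge p\tau .$$
Also, $T_{p-1,p-1}=p^2(D-1)\tau^2$. By (2) and (6), all three estimators have $k\operatorname{Var}(\hat d)\ge p^2(D-1)^{1-2/p}$.

### 5.2 Relative Error

The argument in [13] treats $d_{(p)}$ as having the same order as $X_p$ and $Y_p$. In that regime, (12) gives the claimed sample size. Precisely, if $d_{(p)}\ge\gamma N$, then $2^{2p+3}D^{1-2/p}/(\gamma^2\epsilon^2\delta)$ projections give relative error at most $\epsilon$ with probability at least $1-\delta$. Some restriction of this kind is necessary.

**Lemma 5** *Fix $k$, and let $x=(h,1+h)$ and $y=(0,1)$. For each of the three estimators, $|\hat d|/d_{(p)}\to\infty$ almost surely as $h\to0$.*

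*Proof:* Here $d_{(p)}=2h^p$. By (10), $M_{11}=M_{22}=h^p$ and $M_{12}=\binom p2h^2+O(h^4)$. Since $p\ge4$,
$$\frac{\hat d_I}{h^2}\to\frac{p(p-1)}k\sum_{j=1}^k r_{1j}r_{2j},$$
which is almost surely nonzero, while $d_{(p)}/h^2\to0$. Each of the other two estimators converges to a polynomial in the normal variables with constant term $2$, which is also almost surely nonzero. □

The lower bounds in [4, 14] concern multiplicative approximation for all pairs. The optimality statement in [13] should therefore be understood as an agreement of exponents: these three estimators do not solve that worst-case problem for any $k$.

### 5.3 Other Distributions and Margins

Suppose the entries of $\mathbf R$ are i.i.d. with mean $0$, variance $1$, and fourth moment $\kappa$. In the proof of Lemma 1, only $\operatorname{Var}(r_i^2)=\kappa-1$ changes. The estimators remain unbiased, and $k\operatorname{Var}Q(A)$ gains the term $(\kappa-3)\sum_iA_{ii}^2$. For $\hat d_I$, this term is $(\kappa-3)\,d_{(2p)}$. Li [11] obtained the corresponding correction for $\hat d_1$ with $p=4$.

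The paper [13] also has two supplementary topics that we do not revisit. One is a likelihood-based use of the marginal norms, whose asymptotic analysis comes from [12]. The other is a sufficient condition for one matrix to outperform three.

## 6 Conclusion

The estimators of Li, Mahoney, and She estimate the traces of the matrices (7) and (10). Once these matrices are written down, the classical variance formula for a quadratic form gives the exact variances for every even $p$. One comparison of norms then gives the rate $D^{1-2/p}$.

## A The Expanded Form of (13)

Put $P_m=X_m+Y_m$, so that $G_{st}=P_{s+t}-S_{st}-S_{ts}$. Then

$$\begin{aligned}
16G_{11}G_{33}={}&\big[16(X_2Y_6+X_6Y_2)+32S_{11}S_{33}\big]\\
&+16(X_2X_6+Y_2Y_6+2S_{11}S_{33})-32(P_6S_{11}+P_2S_{33}),\\[6pt]
-48G_{12}G_{23}={}&\big[-48(X_3Y_5+X_5Y_3+S_{12}S_{23}+S_{21}S_{32})\big]\\
&-48(X_3X_5+Y_3Y_5+S_{21}S_{23}+S_{12}S_{32})\\
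&+48P_3(S_{23}+S_{32})+48P_5(S_{12}+S_{21}),\\[6pt]
16G_{13}^2+18G_{22}^2={}&\big[68X_4Y_4+36S_{22}^2+16(S_{13}^2+S_{31}^2)\big]\\
&+34(X_4^2+Y_4^2)+36S_{22}^2+32S_{13}S_{31}\\
&-32P_4(S_{13}+S_{31})-72P_4S_{22}.
\end{aligned}$$

The three square brackets sum to $k\operatorname{Var}(\hat d_1)$. The remaining terms are exactly $k\Delta_I$ as printed in [13, Eq. (16)].
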